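# On Prescribed Laplacian Phases and Worst-Case Swarm Instability of Descriptor Compartmental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The arguments, or phases, of the Laplacian eigenvalues decide which modes of a descriptor compartmental network grow. This paper solves the inverse problem for these phases asymptotically. Let $k$ phases be prescribed in a fixed interval $(0,\theta_0]$ with $\theta_0<\pi/2$. Consider the weighted digraphs with a spanning tree whose non-real Laplacian eigenvalues have exactly these phases and their negatives, the moduli being free. An explicit formula gives the least order of such a digraph up to a factor that tends to 1 as $k\to\infty$. For every regular protocol with finite eigenvalues in the open right half plane, this determines the largest possible proportion of growing modes in large networks. If the protocol has a single non-real pair, of argument at most $\pi/4$, the proportion is twice that of the uniform directed ring. Three instances illustrate the results.

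## 1. Introduction

In a compartmental network, identical vertices exchange several kinds of substance or information along the arcs of a weighted digraph. Algebraic constraints inside the vertices lead to a descriptor model.

Ren and Beard [2] identified the role of a spanning tree in first-order consensus. Ren [3] showed that a rotation in the coupling produces convergent, circular or divergent motion, according to the arguments of the Laplacian eigenvalues. Cai and Khan [1] treated descriptor compartmental networks and reduced consensus to the signs of $\operatorname{Re}(\lambda\mu)$, where $\lambda$ is a nonzero Laplacian eigenvalue and $\mu$ is a finite eigenvalue of the protocol. These signs depend on the topology only through the phases $\arg\lambda$. To know which behaviors are possible, one must therefore know which lists of phases a network of given order can have.

The location of a single eigenvalue has been studied for a long time. Dmitriev and Dynkin [4] proved that $|\arg\lambda|\le\pi/2-\pi/m$ for order $m$, with equality for the uniform directed ring. Karpelevich [5] found the exact eigenvalue region for stochastic matrices. Kellogg and Stephens [6] replaced $m$ by the length of the longest cycle. Agaev and Chebotarev [7] considered bounded weights, and Chebotarev [8] recently disproved their polygon conjecture.

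Prescribing many eigenvalues at once is a form of the nonnegative inverse eigenvalue problem. Boyle and Handelman [9] characterized the nonzero spectra of primitive matrices when the order is unrestricted. Laffey [10] gave a constructive version with an upper bound on the order. Neither result determines the least order. For polynomials with nonnegative coefficients, Obrechkoff [11] bounded the number of zeros in a sector, Eremenko and Fryntov [12] studied the sharpness of that bound, and Bergweiler and Eremenko [13] described the limit distributions of the zeros.

This paper determines the least order asymptotically when the phases are prescribed and the moduli are free. There are three contributions.

1. For long lists of phases bounded away from $\pi/2$, networks of asymptotically least order are constructed. The phases are realized exactly, and all additional eigenvalues are real.
2. The limit distributions of Laplacian phases are characterized by a necessary and sufficient condition.
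3. The asymptotically largest number of growing modes is found for every regular protocol with finite eigenvalues in the open right half plane. For such protocols with one non-real pair, the same is done for the undamped modes of swarm stable networks.

The lower bound on the order is the easier half. It combines the phase majorization of Horn and Steinberg [14] (see [15] for Laplacians), the spanning tree polynomial of Murasugi and Stoimenow [16], and an integral form of Obrechkoff's inequality as in [12]. The main work is the matching construction. Its network is Cumani's canonical chain [17] closed into a loop. Adding vertices to gain positivity is a device from the theory of phase-type distributions [18], and spreading zeros along rays appears in [12]. The new point is that the construction can be carried out with asymptotically no wasted vertices.

Section 2 states the problem. Section 3 proves the results, Section 4 works out three instances, and Section 5 concludes.

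## 2. Problem Description and Preliminaries

### 2.1. Descriptor compartmental networks

A network of order $m$ has weights $w_{ij}\ge0$, and $j$ is a neighbor of $i$ if $w_{ij}>0$. Its Laplacian is given by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. Every network below is assumed to have a spanning tree: some vertex can be reached from all others by passing to neighbors. Then $0$ is a simple eigenvalue of $L$, and the remaining eigenvalues $\lambda_1,\dots,\lambda_{m-1}$ have positive real parts [2].

The dynamics are those of [1]:

$$E\dot x_i=F\sum_{j=1}^m w_{ij}(x_j-x_i),\qquad i=1,\dots,m. \tag{1}$$

Here $E$ and $F$ are real square matrices, and $E$ may be singular. The protocol $(E,F)$ is assumed regular, that is, $\det(sE-F)\not\equiv0$. The roots $\mu_j$ of this polynomial are its finite eigenvalues.

The differences $x_i-x_1$ obey a descriptor system with characteristic polynomial $\prod_i\det(sE+\lambda_iF)$, as is seen by triangularizing $L$ modulo constant vectors.

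*Definition 1* (Modes): The *modes* of (1) are the numbers $-\lambda_i\mu_j$, counted with multiplicity. A mode is *growing*, *undamped* or *decaying* if its real part is positive, zero or negative. The network is *swarm stable* if the system of differences is Lyapunov stable for consistent initial values.

In particular, (1) is swarm stable if no mode grows and all undamped modes are simple.

### 2.2. Phase lists

*Definition 2* (Phase List): The *phase list* of a network consists of the arguments of its Laplacian eigenvalues in the open upper half plane, with multiplicity. The least order of a network with phase list $\Theta$ is denoted by $m(\Theta)$.

For any list $\Theta$ with entries $\pi/2>\theta_1\ge\dots\ge\theta_k\ge0$, put

$$S_j=\sum_{i\le j}\Big(\frac\pi2-\theta_i\Big),\qquad N(\Theta)=\max\Big\{2k,\ \max_{1\le j\le k}\frac{\pi j^2}{2S_j}\Big\}. \tag{2}$$

With $x_+=\max(x,0)$, also put $h_\Theta(\psi)=2\pi\sum_j(\theta_j-|\psi|)_+$.

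*Lemma 1:* $N(\Theta)$ is the least $N\ge2k$ such that $h_\Theta(\psi)\le N(\pi/2-|\psi|)^2$ for all $|\psi|\le\pi/2$.

*Proof:* With $\phi=\pi/2-|\psi|$ and $S_0=0$, one has $h_\Theta=2\pi\max_{0\le j\le k}(j\phi-S_j)$. For $j\ge1$, the maximum of $2\pi(j\phi-S_j)/\phi^2$ over $\phi>0$ is $\pi j^2/(2S_j)$, attained at $\phi=2S_j/j$. If this point exceeds $\pi/2$, the maximum is below $2j$ and does not affect (2). □

*Lemma 2:* For $|\alpha|\le2\pi$ and $|\psi|\le\pi/2$,

$$\int_0^\infty\log\frac{|1-re^{i\alpha}|}{1+r}\,\frac{dr}r=-\frac12(\pi-|\alpha|)^2, \tag{3}$$

$$\int_0^{2\cos\psi}\log|1-re^{i\psi}|\,\frac{dr}r=-\Big(\frac\pi2-|\psi|\Big)^2. \tag{4}$$

*Proof:* In (3), the intervals $(0,1)$ and $(1,\infty)$ contribute equally. The first gives $-\sum_{j\ge1}j^{-2}\cos j\alpha-\pi^2/12=-(\pi-|\alpha|)^2/4$.

In (4), let $0<\psi<\pi/2$. The integrand vanishes at the upper limit, and $\partial_\psi\log|1-re^{i\psi}|=-r\,\partial_r\arg(1-re^{i\psi})$. The left side therefore has derivative $-\arg(-e^{2i\psi})=\pi-2\psi$. Both sides are continuous and even, and vanish at $\pi/2$. □

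## 3. Least Order and Worst-Case Swarm Instability

This section proves that $m(\Theta)$ is asymptotic to $N(\Theta)$ for long lists bounded away from $\pi/2$, and applies the result to (1). Five lemmas are needed first.

*Lemma 3:* A network of order $m$ with phase list $\Theta$ satisfies $m-1\ge N(\Theta)$.

*Proof:* Put $n=m-1$. Clearly $n\ge2k$, so by Lemma 1 it suffices to show that $h_\Theta(\psi)\le n(\pi/2-\psi)^2$ for $0\le\psi\le\pi/2$. By continuity of the eigenvalues, all weights may be assumed positive.

Let $D$ be the diagonal matrix formed from a positive left null vector of $L$. Then $A=DL$ has zero row and column sums. Deleting its last row and column gives a matrix $A_0$ with positive definite Hermitian part.

For a matrix $C=X+iY$ with $X,Y$ Hermitian and $X>0$, let $\gamma_1(C)\ge\gamma_2(C)\ge\cdots$ be the arctangents of the eigenvalues of $X^{-1}Y$. Their sum equals the sum of the principal arguments of the eigenvalues of $C$. Indeed, both sums are continuous branches of $\arg\det C$ on a convex set of matrices, and both vanish at $I$.

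Fix $j\le k$. Schur's theorem gives an $m\times j$ matrix $V$ with $V^*DV=I$ and $LV=VC$, where $C$ is invertible and its eigenvalues have arguments $\theta_1,\dots,\theta_j$. Subtract the last row of $V$ from the others and delete it, obtaining $V_0$. The range of $V$ contains no nonzero constant vector, so $V_0$ has full column rank. Also $C=V^*AV=V_0^*A_0V_0$.

Write $\gamma_i=\gamma_i(A_0)$. The Courant–Fischer theorem gives $\gamma_i(C)\le\gamma_i$. Hence $\sum_{i\le j}\theta_i\le\sum_{i\le j}\gamma_i$ for every $j\le k$, and

$$h_\Theta(\psi)\le2\pi\sum_{i=1}^n(\gamma_i-\psi)_+. \tag{5}$$

Both $A$ and $A^T$ are Laplacians. By the matrix-tree theorem, $f(t)=\det(A_0+tA_0^T)$ has nonnegative coefficients. It factors as $f(0)\prod_j(1-te^{i\beta_j})$ with $\beta_j=\pi-2\gamma_j$. Since $A_0$ is real, the $\gamma_j$ are symmetric about zero, so $\sum_j\beta_j=n\pi$.

Take logarithms in $|f(re^{-i\alpha})|\le f(r)$ and integrate against $dr/r$. For $0\le\alpha\le\pi$, (3) gives

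$$0\ge\sum_j\big[(\pi-\beta_j)^2-(\pi-|\alpha-\beta_j|)^2\big]=4\pi\sum_j(\alpha-\beta_j)_+-n\alpha^2.$$

Setting $\alpha=\pi-2\psi$ and using (5) completes the proof. □

The construction uses a path with a hub. Let $0<d_1\le\dots\le d_n$. For $1\le l\le n$, vertex $l$ has the single neighbor $l+1$ with weight $d_l$, where vertex $n+1$ is the hub. The hub has neighbors $r=1,\dots,n$ with weights $b_r$.

*Lemma 4:* Let the nonzero numbers $\lambda_1,\dots,\lambda_n$ be closed under conjugation. Put

$$B(z)=\prod_{l=1}^n\frac{\lambda_l-z}{d_l-z},\qquad H_r(z)=\prod_{l>r}\Big(1-\frac z{d_l}\Big),$$

and define $b_r$ by

$$d_rb_r=-\frac1{2\pi i}\oint zB(z)H_r(z)\,dz, \tag{6}$$

where the contour surrounds $d_1,\dots,d_r$ counterclockwise. If all $b_r>0$, the path with a hub has Laplacian eigenvalues $0,\lambda_1,\dots,\lambda_n$.

*Proof:* The functions $v_s=1/H_{s-1}$, $1\le s\le n+1$, form a basis of the rational functions with denominator $\prod_l(d_l-z)$ and numerator of degree at most $n$. The function $z(B-1)$ belongs to this space and vanishes at $0$. Hence

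$$z(B-1)=\sum_{s=1}^nb_s(v_s-1)$$

for some real $b_s$. The product $v_sH_r$ is a polynomial for $s>r$, equals $d_r/(d_r-z)$ for $s=r$, and is $O(z^{-2})$ for $s<r$. These coefficients are therefore given by (6).

Since $(d_l-z)v_l=d_lv_{l+1}$, the Schur complement at the hub gives

$$\det(L-zI)=\prod_l(d_l-z)\Big[\sum_sb_s(1-v_s)-z\Big]=-z\prod_l(\lambda_l-z).\qquad□$$

A path with a hub in which all $b_r>0$ is called a *block*. The $b_r$ depend continuously on the $\lambda_l$. Consequently, any sufficiently small conjugation-symmetric perturbation of the nonzero eigenvalues of a block is realized by another block of the same order.

The next lemma is the positivity criterion. Fix $\psi_0\in(0,\pi/2)$ and $\kappa\in(1/2,1)$. Let $\Sigma=\{z\ne0:|\arg z|\le\psi_0\}$. For a finite multiset $Z$ of positive numbers, define

$$\omega(z)=\begin{cases}|1-z|,&|z-\kappa|<\kappa,\\1,&\text{otherwise},\end{cases}\qquad\omega_Z(z)=\prod_{x\in Z}\omega(z/x).$$

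The disk $|z-\kappa|\le\kappa$ is the set where $|z|^2\le2\kappa\operatorname{Re}z$. It follows that $\omega\le1$, and that

$$|1-z|\le e^{-(1-\kappa)|z|\cos\psi_0}\qquad(z\in\Sigma,\ |z-\kappa|\le\kappa). \tag{7}$$

*Lemma 5:* For each integer $q\ge1$ there is $\eta=\eta(\psi_0,\kappa,q)>0$ with the following property. Let

$$g(z)=\prod_i\frac{\lambda_i-z}{\xi_i-z},$$

where the $\lambda_i$ are nonzero and closed under conjugation, and the $\xi_i$ form a sub-multiset of $q$ copies of a nonempty multiset $Z$. Suppose that

1. $|g-1|\le\eta$ on the two boundary rays of $\Sigma$;
2. $|g-1|\,\omega_Z^q\le\eta$ on $\Sigma$, except at the poles of $g$.

Then some block has nonzero eigenvalues consisting of the $\lambda_i$ and further positive numbers, and has order at most

$$(q+1)|Z|+3+\log_4\frac{6(q+1)|Z|\max Z}{\min Z}.$$

*Proof:* In this proof, positive constants $c,C$ depend only on $\psi_0,\kappa,q$.

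*Path weights.* Put $y_0=\min Z/(6(q+1)|Z|)$ and $y_j=4^jy_0$. Let $J$ be the first index with $y_J\ge\max Z$, and write $Y=y_J$. The $d_l$ consist of $y_0,\dots,y_J$ and $q+1$ copies of each element of $Z$. This gives the stated order.

List the copies of each element consecutively. Call the first $q$ of them *working* weights and the last a *damping* weight. Set

$$B_*(z)=\prod_{j=0}^J\frac{2y_j-z}{y_j-z},\qquad B=B_*\,g.$$

Then $B$ has the form required by Lemma 4. The corresponding eigenvalues are the $\lambda_i$, the $2y_j$, and the path weights not used in either denominator. It remains to show that (6) is positive. Fix $r$, put $\tau=\sum_{l\ge r}1/d_l$, and split $B=B_*+B_*(g-1)$.

*Main term.* Write $B_*=1+\sum_ja_j/(y_j-z)$. Then

$$a_j=y_j\prod_{i\ne j}\frac{2y_i-y_j}{y_i-y_j}\ge y_j2^{J-j}\prod_{i\ge1}(1-2\cdot4^{-i})\ge\frac13\sqrt{Yy_j}.$$

The contribution of $B_*$ to (6) is $\sum_ja_jy_jH_r(y_j)$. Every term is nonnegative, because either $y_j\le d_r$ or $y_j$ is a zero of $H_r$.

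There is a $j$ with $y_j\ge1/(8\tau)$ and $H_r(y_j)\ge1/2$. If $y_0\ge1/(8\tau)$, take $j=0$, noting that $y_0\sum_{l\ge2}1/d_l\le1/3+1/6$. Otherwise, since $Y\ge d_r\ge1/\tau$, some $y_j$ lies in $[1/(8\tau),1/(2\tau)]$, and then $H_r(y_j)\ge1-y_j\tau\ge1/2$. The main term is therefore at least

$$\tfrac16\sqrt Y\,(8\tau)^{-3/2}. \tag{8}$$

*Error term.* Integrate over the boundary $\Gamma$ of $\Sigma\cap\{|z-\kappa d_r|\le\kappa d_r\}$. It consists of two segments and an arc, and it surrounds $d_1,\dots,d_r$ because $2\kappa>1$. On $\Gamma$ one has $|z|\le2d_r$, and (7) applies to every factor of $H_r$. Consider the three kinds of factors separately.

The product of the working factors has modulus at most 1 on the segments. On the arc, $z/x$ lies in the open disk defining $\omega$ exactly when $x>d_r$, so the modulus is at most $\omega_Z^q$. By the two hypotheses, $|g-1|$ times this modulus is at most $\eta$ on $\Gamma$.

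Let $\tau'$ be the sum of the reciprocals of the damping weights with index above $r$. Then $\tau\le(q+1)\tau'+7/(3d_r)$. By (7), the product of the damping factors has modulus at most $Ce^{-c\tau|z|}$.

Finally, combine $B_*$ with the factors of $H_r$ that belong to the $y_j$. If $y_j$ has index above $r$, its combined factor is $2-z/y_j$, which has modulus at most 2, and $y_j\ge|z|/2$. Otherwise $y_j\le d_r$, so $|y_j-z|\ge c\max(y_j,|z|)$ on $\Gamma$, and its factor is

$$1+\frac{y_j}{y_j-z}=2+\frac z{y_j-z}.$$

In both cases the modulus is at most $1+Cy_j/|z|$ when $y_j<|z|$, and at most $2(1+C|z|/y_j)$ when $y_j\ge|z|$. The $y_j$ form a geometric progression of ratio 4, so the product is at most $C\sqrt{Y/|z|}$.

The contribution of $B_*(g-1)$ to (6) thus has modulus at most

$$C\eta\sqrt Y\int_\Gamma|z|^{1/2}e^{-c\tau|z|}\,|dz|\le C\eta\sqrt Y\,\tau^{-3/2}.$$

Here the arc is handled by noting that both its length and $|z|$ are comparable to $d_r$. For small $\eta$, this error is less than (8). □

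It is essential that $\eta$ does not depend on $Z$. To meet the first hypothesis, complex zeros will be compensated by real zeros and poles. Let $\Omega$ be the closure of the complement of $\Sigma$ in the Riemann sphere.

*Lemma 6:* Let $\varphi$ be analytic near $\Omega$, with $\varphi(\bar z)=\overline{\varphi(z)}$ and $\varphi(\infty)=0$. Then $\varphi$ is a uniform limit on $\Omega$ of functions $\log R$, where

$$R(z)=\prod_i\frac{x_i'-z}{x_i-z},\qquad x_i,x_i'>0,\qquad\log R(\infty)=0.$$

*Proof:* The uniform closure of these logarithms is an additive group. For $x>0$ and real $t$, it contains

$$\frac t{x-z}=\lim_{n\to\infty}n\log\frac{x+t/n-z}{x-z}.$$

Taking difference quotients in $x$ shows that it contains every real polynomial in $1/(1-z)$ without constant term. The complement of $\Omega$ is connected and contains 1. By Runge's theorem, polynomials in $1/(1-z)$ approximate $\varphi$ on $\Omega$. The assumptions on $\varphi$ allow real coefficients and zero constant term. □

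A block is said to *carry* a list of angles $\theta_j\in[0,\pi/2)$ if its nonzero eigenvalues consist of one pair $\rho_je^{\pm i\theta_j}$ for each $j$, together with further positive numbers. By the observation after Lemma 4, the lists of given length carried by blocks of given order form a relatively open set.

*Lemma 7:* Let $\Theta$ be a list of $p$ angles in $[0,\pi/2)$.

1. Some block carries $\Theta$.
2. For all sufficiently large $K$, the list made of $K$ copies of $\Theta$ is carried by a block of order at most $(N(\Theta)+3)K$.

*Proof:* Choose $\psi_0\in(\max_j\theta_j,\pi/2)$ and put

$$Q(z)=\prod_{j=1}^p\frac{(e^{i\theta_j}-z)(e^{-i\theta_j}-z)}{(1-z)^2}.$$

The branch $\varphi=\log Q$ that is real on the negative axis is analytic off the arc $\{e^{i\alpha}:|\alpha|\le\max_j\theta_j\}$. It vanishes at $0$ and $\infty$.

Two observations are used in both parts. First, for $x>0$ the function $\omega(z/x)|\lambda-z|/|x-z|$ is bounded. Second, by (7), adjoining the number $\rho/\cos\psi_0$ to $Z$ multiplies $\omega_Z$ by at most a constant less than 1 on $\Sigma\cap\{1/\rho\le|z|\le\rho\}$. It increases $\omega_Z$ nowhere.

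*Part 1.* Take $q=1$ and $\kappa=3/4$. By Lemma 6, choose $R$ so that $g=Q/R$ satisfies $|g-1|\le\eta/2$ on $\Omega$. As $\Omega$ contains $0$ and $\infty$, one has $|g-1|\le\eta$ outside some annulus $1/\rho\le|z|\le\rho$. Let $Z$ consist of the denominator roots of $g$ and sufficiently many copies of $\rho/\cos\psi_0$. By the two observations, Lemma 5 applies.

*Part 2.* Put $q=\lfloor N(\Theta)\rfloor+1>2p$ and $a=\sum_j\theta_j^2$. Define

$$\chi(z)=\log\big(|Q(z)|\,\omega(z)^q\big),\qquad\chi(1)=-\infty.$$

This function is upper semicontinuous and bounded above. It is $O(|z|)$ near $0$ and $O(1/|z|)$ near $\infty$. By (3) and (4), as $\kappa\to1$,

$$\int_0^\infty\chi(re^{i\psi})\,\frac{dr}r\ \longrightarrow\ h_\Theta(\psi)-a-q\Big(\frac\pi2-|\psi|\Big)^2 \tag{9}$$

uniformly for $|\psi|\le\psi_0$. By Lemma 1, one can fix $\kappa$ and $c>0$ so that the integral is at most $-a-2c$ throughout this range. This also fixes $\eta$ in Lemma 5.

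For $0<\epsilon\le1$, put $u_l=(l-\tfrac12)\epsilon$. For all small $\epsilon$,

$$\epsilon\sum_{l\in\mathbb Z}\chi(ze^{-u_l})\le-a-c\qquad(z\in\Sigma). \tag{10}$$

To see this, take any sequence with $\epsilon\to0$ and $\arg z\to\psi$. The left side is the integral over $u\in\mathbb R$ of a step function. The upper limit of these functions at $u$ is at most $\chi(e^{u+i\psi})$, and they are bounded above by a fixed multiple of $e^{-|u|}$. Fatou's lemma gives an upper limit of at most $-a-2c$, which proves (10).

The copies of $\Theta$ are placed at the scales $e^{u_1},\dots,e^{u_K}$, with a correction at each end of this range. The function $\Phi(z)=\int_0^z\varphi(w)\,dw/w$ is analytic near $\Omega$. Integrating along the negative axis and using (3) gives $\Phi(\infty)=-a$. By Lemma 6, choose $R$ with

$$\big|\log R-(\Phi+a)/\epsilon\big|\le\epsilon\quad\text{on }\Omega. \tag{11}$$

This choice does not depend on $K$. With $T=K\epsilon$, set

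$$g(z)=\frac{R(ze^{-T})}{R(z)}\prod_{l=1}^KQ(ze^{-u_l}).$$

The integrals $\int_{\mathbb R}|\partial_u^2\varphi(ze^{-u})|\,du$ are bounded uniformly on $\Omega$. The midpoint rule therefore gives

$$\sum_{l=1}^K\varphi(ze^{-u_l})=\frac{\Phi(z)-\Phi(ze^{-T})}\epsilon+O(\epsilon),$$

uniformly in $K$ and $z\in\Omega$. Together with (11), this shows that $\log g=O(\epsilon)$ on $\Omega$. The first hypothesis of Lemma 5 thus holds for small $\epsilon$.

For the second hypothesis, let $Z$ initially consist of $e^{u_1},\dots,e^{u_K}$, the numerator roots of $R$, and $e^T$ times the denominator roots of $R$. Take $\rho$ large, depending on $\epsilon$ and $R$ but not on $K$, and let $e^T>\rho^2$. Divide $\Sigma$ into three regions.

*Middle region: $\rho\le|z|\le e^T/\rho$.* For large $\rho$, the number $\log|R(ze^{-T})/R(z)|$ is within $1/2$ of $\log R(0)$, which is at most $a/\epsilon+1$ by (11). The terms of (10) with $l\notin\{1,\dots,K\}$ satisfy $\sum|\chi|\le1/2$. Hence

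$$|g|\,\omega_Z^q\le e^{2-c/\epsilon}.$$

Moreover, at least $\lfloor(\log2)/\epsilon\rfloor$ of the numbers $|z|e^{-u_l}$, $1\le l\le K$, lie in $[\tfrac12\cos\psi_0,\cos\psi_0]$. By (7), $\omega_Z$ is also exponentially small in $1/\epsilon$. Neither bound depends on $R$ or $\rho$. Fix $\epsilon$ so small that $|g-1|\,\omega_Z^q\le\eta$ here, and then fix $R$ and $\rho$.

*Outer region: $|z|\le1/\rho$ or $|z|\ge\rho e^T$.* As $\rho\to\infty$, both $R(ze^{-T})/R(z)$ and $\prod_lQ(ze^{-u_l})$ tend to 1 here, uniformly in $K$. So $\rho$ may be assumed large enough that $|g-1|\le\eta$.

*End regions: $|z|$ or $|z|e^{-T}$ lies in $[1/\rho,\rho]$.* The sum $\sum_{l\in\mathbb Z}\chi(ze^{-u_l})_+$ is bounded. With the first observation, this bounds $|g-1|\,\omega_Z^q$ independently of $K$. By the second observation, adjoining a fixed number of copies of $\rho/\cos\psi_0$ and $e^T\rho/\cos\psi_0$ reduces the bound to $\eta$.

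Lemma 5 now applies with $|Z|=K+O(1)$ and $\max Z/\min Z=O(e^{\epsilon K})$. The order of the block is at most

$$\Big(q+1+\frac\epsilon{\log4}\Big)K+O(\log K).$$

For large $K$, this is at most $(q+2)K\le(N(\Theta)+3)K$. □

The main result can now be proved.

***Proposition 1:*** For every $\theta_0\in(0,\pi/2)$ and $\varepsilon>0$ there is $k_0$ such that every list $\Theta$ of $k\ge k_0$ angles in $(0,\theta_0]$ satisfies

$$N(\Theta)+1\ \le\ m(\Theta)\ \le\ (1+\varepsilon)N(\Theta).$$

Moreover, for every integer $m\ge(1+\varepsilon)N(\Theta)$, there is a network of order $m$ with phase list exactly $\Theta$, simple Laplacian spectrum, and fewer than $3m$ arcs.

*Proof:* The lower bound is Lemma 3.

For the upper bound, fix an integer $p$. Put $s=\lceil k/p\rceil$ and assume $k$ is so large that $s\ge p$. Pad the decreasing list $\Theta$ with zeros to length $sp$, and divide it into the *cells*

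$$\Theta_i=(\theta_i,\theta_{i+s},\dots,\theta_{i+(p-1)s}),\qquad i=1,\dots,s.$$

Each entry of a cell, except the first, is at most each of the $s$ entries preceding it in $\Theta$. Hence $h_{\Theta_i}\le h_{(\theta_0)}+h_\Theta/s$, where $(\theta_0)$ is the one-element list. Also $2p\le2k/s+2$. With $C_0=N((\theta_0))$, Lemma 1 gives

$$N(\Theta_i)\le N(\Theta)/s+C_0. \tag{12}$$

Apply Lemma 7 to each $\alpha\in[0,\theta_0]^p$. By openness and the continuity of $N$, there are an integer $K_\alpha$ and a neighborhood $O_\alpha$ with three properties:

- any $K_\alpha$ cells in $O_\alpha$ are together carried by a block of order at most $(N(\alpha)+3)K_\alpha$;
- any single cell in $O_\alpha$ is carried by a block whose order depends only on $\alpha$;
- $N(\alpha)\le N(\beta)+1$ for all $\beta\in O_\alpha$.

Choose a finite subcover, and assign each cell to one member containing it. Collect the cells assigned to $O_\alpha$ into groups of $K_\alpha$, and use one block per group. The number of leftover cells is bounded in terms of $p$ and $\theta_0$, and each receives its own block. By (12) and $k\le N(\Theta)/2$, the total order of all blocks is at most

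$$\sum_{i=1}^s\big(N(\Theta_i)+4\big)+O_{p,\theta_0}(1)\le\Big(1+\frac{C_0+4}{2p}\Big)N(\Theta)+O_{p,\theta_0}(1). \tag{13}$$

It remains to join the blocks. In each block, perturb the moduli of the nonzero eigenvalues $\lambda_l$ so that these become distinct. For small $\delta>0$, replace it by a block of the same order with nonzero eigenvalues $\lambda_l-\delta$. Add one new vertex with no neighbors, and make it a neighbor of all other vertices with weight $\delta$.

The resulting network has a spanning tree and a block triangular Laplacian. Each block contributes the eigenvalues $\lambda_l$ and $\delta$, so the phase list is exactly $\Theta$. Rescaling the rows of each block by a suitable positive factor makes the whole spectrum simple.

Any larger order is reached by adding vertices with a single neighbor, each of which contributes a freely chosen positive eigenvalue. There are fewer than $3m$ arcs. Choosing first $p$ and then $k_0$ large in (13) completes the proof. □

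*Remark 1:* The two bounds meet because the same quadratic arises in two ways. In Lemma 3, the factor $(\pi/2-|\psi|)^2$ comes from the positivity of spanning tree weights. In (9), it comes from the attenuation (4) supplied by the vertices of a path.

*Remark 2:* The restriction to $\theta_0<\pi/2$ cannot simply be dropped. Take one phase $\pi/2-k^{-2}$ and $k-1$ phases $\pi/4$. Then $N(\Theta)=\pi k^2/2$ for large $k$, whereas the bound of [4] forces $m(\Theta)\ge\pi k^2$.

*Corollary 1:* A probability measure $\sigma$ on $[-\pi/2,\pi/2]$ is a weak limit, as $m\to\infty$, of the empirical distributions of $\arg\lambda_1,\dots,\arg\lambda_{m-1}$ for networks with spanning trees if and only if it is symmetric and

$$2\pi\int(\theta-\psi)_+\,d\sigma(\theta)\le\Big(\frac\pi2-\psi\Big)^2\qquad(0\le\psi\le\pi/2). \tag{14}$$

*Proof:* Necessity follows from Lemmas 1 and 3.

For sufficiency, rounding angles toward zero preserves (14). One may therefore assume that $\sigma$ has finite support in $(-\pi/2,\pi/2)$. The point mass at zero is realized by undirected networks. Otherwise, fix $\gamma\in(0,1)$ and take $\lfloor\gamma m\sigma(\{\theta\})\rfloor$ copies of each positive $\theta$ in the support. Lemma 1 gives $N(\Theta)\le\gamma m$, so Proposition 1 realizes this list at order $m$ when $m$ is large. Let $\gamma\to1$ and pass to a diagonal sequence. □

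Now return to system (1). Suppose that all finite eigenvalues of $(E,F)$ have positive real parts, and that the non-real ones have arguments $\pm\vartheta_1,\dots,\pm\vartheta_s$ with multiplicity. Here $s\ge1$ and $0<\vartheta_1\le\dots\le\vartheta_s<\pi/2$. Let $\Lambda$ be the maximum of $t_1+\dots+t_s$ subject to

$$0=t_0\le t_1\le\dots\le t_s\le\frac12,\qquad\sum_{b\le a}\vartheta_b(t_b-t_{b-1})\ge\frac\pi2t_a^2\quad(1\le a\le s). \tag{15}$$

This is a convex program whose size depends only on the protocol.

***Proposition 2:*** For such a protocol, every network of order $m$ with a spanning tree has at most $2\Lambda(m-1)$ non-decaying modes. The largest number of growing modes among these networks is $(2\Lambda+o(1))m$ as $m\to\infty$.

*Proof:* Let $k_a$ be the number of phases $\theta_j\ge\pi/2-\vartheta_a$. A mode fails to decay exactly when $|\arg\lambda+\arg\mu|\ge\pi/2$, so there are $2\sum_ak_a$ non-decaying modes. With $k_0=0$, Lemma 3 gives $2k_s\le m-1$ and

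$$\sum_{b\le a}\vartheta_b(k_b-k_{b-1})\ge S_{k_a}\ge\frac{\pi k_a^2}{2(m-1)}.$$

Thus $t_a=k_a/(m-1)$ satisfies (15), which proves the first assertion.

Conversely, take an optimal point of (15) and $\gamma\in(0,1)$. Note that $t_s>0$, since small equal values of $t_1,\dots,t_s$ are feasible. Put $k_a=\lfloor\gamma^2mt_a\rfloor$, and let $\Theta$ contain $k_a-k_{a-1}$ copies of $\pi/2-\gamma\vartheta_a$.

By (15), $\pi k_a^2/(2S_{k_a})\le(\gamma+o(1))m$ whenever $t_a>0$. Between consecutive $k_a$, the sum $S_j$ is affine in $j$ while $j^2$ is convex, so the same bound holds for every $j$. Also $2k_s\le\gamma m$. Hence $N(\Theta)\le(\gamma+o(1))m$.

For large $m$, Proposition 1 realizes $\Theta$ at order $m$. The resulting network has at least $2\sum_ak_a=2\gamma^2\Lambda m-O(1)$ growing modes. Let $\gamma\to1$. □

Because Proposition 1 places the phases exactly, it also applies to critical swarm stability.

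*Corollary 2:* Suppose in addition that $s=1$, with $\vartheta_1=\vartheta$. Then the largest number of growing modes at order $m$, and the largest number of undamped modes in a swarm stable network of order $m$, both equal

$$\Big(\min\Big\{\frac{4\vartheta}\pi,1\Big\}+o(1)\Big)m.$$

*Proof:* Here (15) gives $\Lambda=\min\{2\vartheta/\pi,1/2\}$. Proposition 2 yields the first statement and the upper bound in the second.

For $\gamma\in(0,1)$, let $\Theta$ consist of $k=\lfloor\gamma\Lambda m\rfloor$ copies of $\pi/2-\vartheta$. Then $N(\Theta)=k/\Lambda\le\gamma m$. For large $m$, Proposition 1 realizes this list with simple spectrum. The network has exactly $2k$ undamped modes, all simple, and every other mode decays. It is therefore swarm stable. Let $\gamma\to1$. □

*Remark 3:* The uniform directed ring has phases $\pi/2-\pi j/m$ for $1\le j<m/2$. In the setting of Corollary 2, it has $2\vartheta m/\pi+O(1)$ growing modes. By [4], no network of the same order loses stability at a smaller $\vartheta$. Nevertheless, for $\vartheta\le\pi/4$ the ring has asymptotically only half the largest possible number of growing modes.

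## 4. Numerical Instances

The following three instances are computed exactly.

In the first instance, Lemma 4 is applied with $d_1=1$, $d_2=2$ and target eigenvalues $3\pm i$. Formula (6) gives $b_1=5/2$ and $b_2=1/2$, so

$$L=\begin{bmatrix}1&-1&0\\0&2&-2\\-5/2&-1/2&3\end{bmatrix}.$$

Its characteristic polynomial is $z(z^2-6z+10)$, as required.

In the second instance, let

$$E=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad F=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&1\end{bmatrix}.$$

The finite eigenvalues are $1\pm i$, so $\vartheta=\pi/4$ and there are $2(m-1)$ modes. For $k$ phases equal to $\pi/4$, formula (2) gives $N(\Theta)=2k$. There are thus networks with all but $o(m)$ Laplacian eigenvalues exactly on the rays $\arg\lambda=\pm\pi/4$, and the rest real.

These networks can be taken swarm stable, with asymptotically half of their modes undamped. Other networks have asymptotically half of their modes growing, against one quarter for the ring.

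In the third instance, let the protocol have two non-real pairs, with $\vartheta_1=\pi/12$ and $\vartheta_2=\pi/6$. The quadratic constraints in (15) become $t_1\le1/6$ and $t_1\le2t_2-6t_2^2$. The optimum is $(t_1,t_2)=(1/8,1/4)$.

The worst networks therefore have about $3m/4$ growing modes, against $m/2$ for the ring. Taken separately, the two pairs would allow $m/3$ and $2m/3$ growing modes. No large network is worst for both pairs at once.

## 5. Conclusion

For long lists of phases bounded away from $\pi/2$, formula (2) gives asymptotically the least order of a network with a spanning tree that realizes the list. The extremal networks are built from paths with hubs, with weights spread over many time scales. The result characterizes the limit distributions of Laplacian phases. For regular descriptor protocols with finite eigenvalues in the open right half plane, it also gives the worst-case proportion of growing modes.

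The proof uses Runge's theorem and compactness, so it provides no explicit value of $k_0$. The size of $m(\Theta)-N(\Theta)$, the case of phases approaching $\pi/2$, and the corresponding problem for unweighted digraphs are not settled here.
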